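# Two-Sided $L^2$ Error Estimates for Transient Convection-Diffusion Control Problems, Uniform in the Diffusion for Enclosed Flows and Right-Angled Inlets and Outlets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a posteriori error control in $L^2(0,T;L^2)$ for a control constrained problem governed by a transient convection diffusion equation on a polygon, with a Lipschitz divergence-free velocity. The residuals are tested with multiscale kernels that travel along characteristics, and each indicator solves a scalar linear ordinary differential equation. Suppose that on each side of the polygon the velocity is either everywhere tangential or everywhere transversal, and that the transversal sides end in interior angles $\pi/2$. Then the estimator is equivalent to the combined error of the control, the state and the adjoint. The constants are independent of the diffusion $\varepsilon$, the mesh, the time steps and the Moreau-Yosida parameter. Without the geometric condition, a variant has a uniform lower bound and an upper bound with the factor $\varepsilon^{-1/2}$. The estimator is a series. Under the geometric condition, we bound the effect of truncating it by a computable local remainder.

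## 1 Introduction

The control of pollutants, heat or reactants carried by a fluid leads to optimal control problems governed by convection diffusion equations. For a small diffusion $\varepsilon$, the state and the adjoint develop layers. Adaptive methods then need error estimators whose quality does not deteriorate as $\varepsilon\to0$.

A posteriori estimates for parabolic control problems are given in [18], and two-sided ones, without singular perturbation, in [20]. Transient convection diffusion constraints are treated with characteristic finite elements in [12] and with edge stabilization in [23]. Our starting point is the work of Yücel, Stoll and Benner [22, Theorems 3.7 and 4.2]. They bound from above the $L^2(0,T;L^2)$ error of the symmetric interior penalty Galerkin (SIPG) method with backward Euler steps. Their analysis needs a convex domain and a fixed Moreau-Yosida parameter $\delta$. It gives no lower bound, and its constant cannot be uniform in $\varepsilon$ (Remark 3.10).

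For the state equation alone, $L^2$ upper bounds by duality appear in [9, 15]. Upper bounds uniform in $\varepsilon$ are proved, for example, in [2, 3, 14]. Uniform two-sided bounds are known in other norms, which contain a dual or fractional norm of the convective derivative [7, 19, 21]; see [1] for stationary control problems. In the plain $L^2$ norm, the closest robust two-sided result we know concerns pure advection in one dimension [10].

We keep the error norm of [22] and construct an estimator $\eta$ with
$$c\,\eta\le\|u-U_h\|_{L^2(L^2)}+\|y-Y_h\|_{L^2(L^2)}+\|p-P_h\|_{L^2(L^2)}\le C\eta .$$
Under condition (G) of Section 2, $c$ and $C$ are independent of $\varepsilon$, $\delta$ and the discretization. No convexity, saturation assumption or coupling of mesh and time step is needed. Condition (G) covers all enclosed flows in Lipschitz polygons and all constant velocities in rectangles. When it fails, we prove only $C\lesssim\varepsilon^{-1/2}$ for a variant of $\eta$, with $c$ still uniform. The indicators are not local in time, and they require characteristics. The estimator is an infinite series, and its finite version satisfies the bounds up to a computable remainder.

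Several ingredients are known. The reduction to the state and adjoint residuals follows [13, 17]. Test functions that follow characteristics are used in Eulerian-Lagrangian methods [4]. Sampled Littlewood-Paley decompositions are developed in [11], commutators of transport with mollifiers in [8], and the functional calculus we use in [5, 6]. At inflow sides we adapt the classical method of images with drift. The contribution is the resulting explicit, $\varepsilon$-uniform description of the dual norm of the residual.

Section 2 states the problem and its discretization. Section 3 defines the estimator and proves the main theorem. Section 4 treats the Moreau-Yosida regularization, and Section 5 the truncation of the series.

## 2 Approximation schemes for the optimal control problem

Let $\Omega,\Omega_U\subset\mathbb R^2$ be bounded Lipschitz polygons, $Q=(0,T)\times\Omega$ and $Q_U=(0,T)\times\Omega_U$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and indicate other sets by a subscript. For $\alpha>0$ and constants $u_a\le u_b$, consider
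$$\min_{u_a\le u\le u_b}\ J(y,u)=\tfrac12\|y-y_d\|_Q^2+\tfrac\alpha2\|u-u_d\|_{Q_U}^2\tag{1}$$
subject to
$$\partial_ty-\varepsilon\Delta y+\beta\cdot\nabla y=f+Bu\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.\tag{2}$$

We assume throughout:

(i) $f,y_d\in L^2(Q)$, $u_d\in L^2(Q_U)$ and $y_0\in L^2(\Omega)$.

(ii) $B:L^2(\Omega_U)\to L^2(\Omega)$ is linear and bounded.

(iii) $\beta\in W^{1,\infty}(\Omega)^2$, $\nabla\cdot\beta=0$ and $0<\varepsilon\le1$.

A closed side of $\Omega$ is a *wall* if $\beta\cdot\mathbf n$ vanishes identically on it. It is *open* if $\beta\cdot\mathbf n$ has no zero on it, and is then an inflow or an outflow side. The uniform upper bound needs the following condition.

**(G)** Every side is a wall or open, and the interior angles at both ends of each open side equal $\pi/2$.

The second example of [22] satisfies (G). The first, a rotation in a square, does not.

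Let $\Pi$ be the projection of $\mathbb R$ onto $[u_a,u_b]$. The unique solution of (1)-(2) is characterized by (2) and
$$-\partial_tp-\varepsilon\Delta p-\beta\cdot\nabla p=y-y_d,\quad p|_{\partial\Omega}=0,\quad p(T)=0,\qquad u=\Pi(u_d-B^*p/\alpha).\tag{3}$$

Constants hidden in $\lesssim$ and $\simeq$ may depend on the polygon, the velocity, $T$, $\alpha$, $\|B\|$ and the mollifier fixed below. They do not depend on $\varepsilon$, $\delta$, the data in (i), the discrete solution, or the parameters $\lambda$ and $j$ introduced below.

### 2.1 Discontinuous Galerkin scheme

Let $V_h$ be the discontinuous piecewise linear functions on a triangulation of $\Omega$. Let $U_h^{ad}$ be the functions of the same type on $\Omega_U$ with values in $[u_a,u_b]$. Let $a_h$ be the upwind SIPG form of [22, (13)]. With $k_n=t_n-t_{n-1}$, the discrete optimality system is
$$\begin{aligned}
k_n^{-1}(Y_n-Y_{n-1},v)+a_h(Y_n,v)&=(f_n+BU_n,v)&&\forall v\in V_h,\\
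k_n^{-1}(P_{n-1}-P_n,v)+a_h(v,P_{n-1})&=(Y_n-y_{d,n},v)&&\forall v\in V_h,\\
(\alpha(U_n-u_{d,n})+B^*P_{n-1},w-U_n)_{\Omega_U}&\ge0&&\forall w\in U_h^{ad},
\end{aligned}\tag{4}$$
where $Y_0$ approximates $y_0$ and $P_{N_T}=0$. We interpolate $Y_n$ and $P_n$ linearly in time and $U_n$ by constants. This gives $Y_h,P_h,U_h$, and we set
$$E=\|u-U_h\|_{Q_U}+\|y-Y_h\|_Q+\|p-P_h\|_Q .$$
The proofs use only that these three functions are square integrable. Changing meshes, higher degrees and inexact active set iterates are therefore covered too.

## 3 A posteriori error estimates

A *triple* $\tau=(\Omega,b,\lambda)$ consists of a Lipschitz polygon, a Lipschitz field $b$ with Lipschitz divergence, and a number $\lambda\ge0$. It is *enclosed* if $b\cdot\mathbf n=0$ on $\partial\Omega$. Let $H=-\Delta$ with domain $D(H)=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$, and put
$$\sigma=\tfrac12\nabla\cdot b,\qquad \Lambda=b\cdot\nabla+\sigma,\qquad D_t=\partial_t+b\cdot\nabla,\qquad A=A_\tau=-D_t+\varepsilon H+\lambda .$$
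The operator $\Lambda$ is skew-symmetric on $H_0^1(\Omega)$. By standard parabolic theory, $A$ is an isomorphism from
$$Z(\Omega)=\{\phi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(H)):\phi(T)=0\}$$
onto $L^2(Q)$. Hence each $R\in Z(\Omega)'$ has a unique *representative* $e\in L^2(Q)$ with $R(\phi)=(e,A\phi)_Q$, and
$$\|R\|_\tau:=\sup_{\phi\ne0}\frac{R(\phi)}{\|A\phi\|_Q}=\|e\|_Q.\tag{5}$$

### 3.1 Reduction to two residuals

Let $\tau_\pm=(\Omega,\pm\beta,0)$ and $\check v(t)=v(T-t)$. Define
$$\begin{aligned}
R_y(\phi)&=(f+BU_h,\phi)_Q+(y_0,\phi(0))-(Y_h,A_{\tau_+}\phi)_Q,\\
R_p(\phi)&=(\check Y_h-\check y_d,\phi)_Q-(\check P_h,A_{\tau_-}\phi)_Q,\\
\eta_u&=\|U_h-\Pi(u_d-B^*P_h/\alpha)\|_{Q_U}.
\end{aligned}\tag{6}$$

**Lemma 3.1** (cf. [13, 17]). *Let $(y,u,p)$ solve (2)-(3), where $\Pi:\mathbb R\to\mathbb R$ is any nondecreasing 1-Lipschitz function. Then, uniformly in $\Pi$,*
$$E\simeq\eta_u+\|R_y\|_{\tau_+}+\|R_p\|_{\tau_-}.$$

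*Proof.* Let $\mathcal S$ map a right-hand side to the solution of (2) with zero initial value. Its norm on $L^2(Q)$ is at most $T$. Define $e_y,e_p$ by
$$y-Y_h=\mathcal SB(u-U_h)+e_y,\qquad p-P_h=\mathcal S^*(y-Y_h)+e_p.\tag{7}$$
Integration by parts shows that $e_y$ and $\check e_p$ represent $R_y$ and $R_p$. The lower bound for $E$ follows from (7) and $\eta_u\le\|u-U_h\|_{Q_U}+\alpha^{-1}\|B\|\|p-P_h\|_Q$.

For the upper bound, put $\bar u=\Pi(u_d-B^*P_h/\alpha)$ and $v=u-\bar u$. Since $(\Pi s-\Pi s')^2\le(s-s')(\Pi s-\Pi s')$,
$$\alpha\|v\|_{Q_U}^2\le-(p-P_h,Bv)_Q=-\|\mathcal SBv\|_Q^2-\big(\mathcal S^*\mathcal SB(\bar u-U_h)+\mathcal S^*e_y+e_p,Bv\big)_Q .$$
Thus $\|v\|_{Q_U}\lesssim\eta_u+\|e_y\|_Q+\|e_p\|_Q$, and (7) completes the proof. ∎

We next need dual stability bounds that are uniform in $\varepsilon$. For an enclosed triple, $b$ is tangent to each side and vanishes at the vertices. Its flow $X_t$ therefore maps $\Omega$ onto itself and is uniformly bi-Lipschitz for $|t|\le T$. Moreover, $\|DX_t-I\|_\infty\lesssim|t|$ and $\partial_t\det DX_t=2(\sigma\circ X_t)\det DX_t$.

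**Lemma 3.2.** *Let $\phi\in Z(\Omega)$, $\gamma>\|\sigma\|_\infty$ and $\Gamma=\gamma-\|\sigma\|_\infty+\lambda$. Then*
$$\Gamma\|e^{\gamma t}\phi\|_Q+\sqrt{\varepsilon\Gamma}\,\|e^{\gamma t}\nabla\phi\|_Q\le2\|e^{\gamma t}A\phi\|_Q,\tag{8}$$
$$(1+\lambda)\|\phi\|_Q+\sqrt{\varepsilon(1+\lambda)}\,\|\nabla\phi\|_Q\lesssim\|A\phi\|_Q.\tag{9}$$
*If the triple is enclosed, there is a bounded matrix field $S$ such that, for all $v,w\in D(H)$,*
$$c(v,w):=(\Lambda v,Hw)+(Hv,\Lambda w)=(S\nabla v+v\nabla\sigma,\nabla w)+(\nabla\sigma\cdot\nabla v,w).\tag{10}$$
*In that case also*
$$\|D_t\phi\|_Q+\varepsilon\|H\phi\|_Q\lesssim\|A\phi\|_Q.\tag{11}$$

*Proof.* Testing $A\phi$ with $e^{2\gamma t}\phi$ gives (8). Taking $\gamma=1+\|\sigma\|_\infty$ gives (9).

On convex domains, (10) follows by integration by parts, as in [2]. To avoid $H^2$ regularity, we use the flow. A change of variables gives
$$(v\circ X_t-v,Hw)-(Hv,w\circ X_{-t}-w)=\big((\nabla v)\circ X_t,\,(DX_t-\det DX_t\,(DX_t)^{-T})\nabla w\big).$$
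Divide by $t$. The matrix on the right is then bounded in $L^\infty$, so it has a weak-$*$ limit $S_0$ along a sequence $t\to0$. Also $(\nabla v)\circ X_t\to\nabla v$ in $L^2$. Hence
$$(b\cdot\nabla v,Hw)+(Hv,b\cdot\nabla w)=(\nabla v,S_0\nabla w).$$
Adding $(\nabla(\sigma v),\nabla w)+(\nabla v,\nabla(\sigma w))$ gives (10).

Finally, test $A\phi$ with $\varepsilon H\phi$. By (10) and Poincaré's inequality,
$$\varepsilon^2\|H\phi\|_Q^2\le\varepsilon\|A\phi-\sigma\phi\|_Q\|H\phi\|_Q+C\varepsilon\|\nabla\phi\|_Q^2 .$$
With (9), this bounds $\varepsilon H\phi$. The definition of $A$ then bounds $D_t\phi$. ∎

### 3.2 The estimator for enclosed flows

In this subsection the triple is enclosed. Fix a radial $\kappa\in C_c^\infty(\{|x|<1\})$ with integral one, and let $\hat\kappa(s)=\int\kappa(x)\cos(sx_1)\,dx$. Choose $\ell_0\le1$ so that no disc of radius $\ell_0$ meets more than two sides, or two nonadjacent sides. For $j\ge0$ set
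$$\ell_j=2^{-j}\ell_0,\qquad\Phi_j=\hat\kappa(\ell_jH^{1/2}),\qquad\Psi_j=\Phi_j-\Phi_{j-1},\qquad\Phi_{-1}=0.$$

These operators have explicit kernels. The wave propagator $\cos(sH^{1/2})$ has unit speed. So the kernel of $\Phi_j$ at $x'$ is supported in $\{|x-x'|\le\ell_j\}$ and depends only on the part of $\Omega$ in that disc [5].

- In the interior, it is $\ell_j^{-2}\kappa((x-x')/\ell_j)$.
- Near one side, it is this function minus its mirror image.
- Near a vertex of angle $\pi/\nu$, separation of variables [6] gives, in polar coordinates $(r,\xi)$,
$$\frac{2\nu}\pi\sum_{m\ge1}\sin(m\nu\xi)\sin(m\nu\xi')\int_0^\infty\hat\kappa(\ell_js)J_{m\nu}(sr)J_{m\nu}(sr')\,s\,ds .$$

Let $K_j(x',x)$ be the kernel of $\Psi_j$. Every $H^n\Psi_j$ is bounded. By interior regularity, $x'\mapsto K_j(x',\cdot)$ is therefore smooth from $\Omega$ into $D(H)$.

Fix $\theta$ with $1/\theta\in\mathbb N$. A *particle* is a pair $(j,a)$ with $j\ge0$ and $a\in\theta\ell_j\mathbb Z^2\cap\Omega$. Its test function and relaxation rate are
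$$\psi_{j,a}(t,x)=K_j(X_ta,x),\qquad\mu_j=1+\lambda+\varepsilon\ell_j^{-2}.$$
For $R\in Z(\Omega)'$, define $z_{j,a}\in L^2(0,T)$ by
$$\int_0^Tz_{j,a}\,(\mu_j\varphi-\varphi')\,dt=R(\varphi\psi_{j,a})\qquad\forall\varphi\in H^1(0,T),\ \varphi(T)=0.\tag{12}$$
The estimator is
$$\eta_\tau(R)^2=\sum_{j,a}(\theta\ell_j)^2\int_0^Tz_{j,a}^2\,dt.\tag{13}$$

All residuals that we evaluate have the form
$$R(\phi)=(g,\phi)_Q+(\mathbf g,\nabla\phi)_Q+(w_0,\phi(0))-(W,A\phi)_Q\tag{14}$$
with known square integrable $g,\mathbf g,w_0,W$. Writing $\psi=\psi_{j,a}$, equation (12) then says that $z_{j,a}=w-(W,\psi)$, where
$$w'+\mu_jw=(g,\psi)+(\mathbf g,\nabla\psi)+(W,\mu_j\psi-A\psi),\qquad w(0)=(w_0,\psi(0)).\tag{15}$$
These scalar equations are uncoupled.

The analysis of (13) uses the following regularity result.

**Lemma 3.3** ([16, Theorem 0.5]). *On a bounded Lipschitz domain in $\mathbb R^2$, the map $\Delta:W_0^{1,4}\to W^{-1,4}$ is an isomorphism.*

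Extend functions by zero, let $\omega$ run over the squares of the grid $\ell_j\mathbb Z^2$, and set
$$|F|_j^2=\ell_j\sum_\omega\|F\|_{L^4(\omega)}^2,\qquad N_j(F)=|F|_j+\ell_j|\nabla F|_j .$$
Hölder's inequality gives $\|F\|\le|F|_j$.

**Lemma 3.4.** *If $F\in H_0^1(\Omega)$ and $F-\ell_j^2\Delta F=v+\ell_j\nabla\cdot\mathbf v$, then*
$$N_j(F)\lesssim\|v\|+|\mathbf v|_j.\tag{16}$$
*For $F\in W_0^{1,4}(\Omega)$ and $0\le t\le T$, with constants independent of $\theta$,*
$$N_j(F\circ X_t)\lesssim N_j(F),\qquad\Big|\theta\ell_j\Big(\sum_aF(a)^2\Big)^{1/2}-\|F\|\Big|\lesssim\theta N_j(F).\tag{17}$$

*Proof.* Write $\ell=\ell_j$. The Sobolev inequality on each square and the energy estimate give
$$|F|_j\lesssim\|F\|+\ell\|\nabla F\|\lesssim\|v\|+\|\mathbf v\|.$$
Let $\chi$ be a cutoff at scale $\ell$, equal to one on $\omega$ and supported in the tripled square $3\omega$. Then $-\ell^2\Delta(\chi F)=\ell\nabla\cdot(\chi\mathbf v)+k$, where $k$ is supported in $3\omega$ and $|k|\lesssim|v|+|\mathbf v|+|F|+\ell|\nabla F|$. Since $W_0^{1,4/3}\subset L^4$, we have $\|k\|_{W^{-1,4}}\lesssim\|k\|_{L^{4/3}}\lesssim\ell^{1/2}\|k\|$. Lemma 3.3 yields
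$$\ell^{3/2}\|\nabla F\|_{L^4(\omega)}\lesssim\ell^{1/2}\|\mathbf v\|_{L^4(3\omega)}+\|k\| .$$
Squaring and summing proves (16).

The first bound in (17) holds because $X_t$ is bi-Lipschitz, so the image and preimage of a square meet boundedly many squares. For the second, let $\omega'$ be the square of side $\theta\ell$ with lower left corner $a\in\theta\ell\mathbb Z^2$. Morrey's inequality gives
$$\|F-F(a)\|_{\omega'}^2\lesssim(\theta\ell)^3\|\nabla F\|_{L^4(\omega')}^2 .$$
By Cauchy-Schwarz, $\sum_{\omega'\subset\omega}\|\nabla F\|_{L^4(\omega')}^2\le\theta^{-1}\|\nabla F\|_{L^4(\omega)}^2$. Summing over $\omega$ finishes the proof. ∎

Put $M_j=(1+\ell_j^2H)^{-1}$ and $\Theta_j=\ell_jH^{1/2}M_j$. The spectral theorem gives
$$\sum_j\|\Theta_jv\|^2\lesssim\|v\|^2.\tag{18}$$

We also need a reproducing formula. Let $q(s)=6s^2-8s^3+3s^4$, so that $q(0)=0$, $q(1)=1$ and $q'(s)=12s(1-s)^2$. Using its divided difference, set $\widetilde\Psi_j=q[\Phi_j,\Phi_{j-1}]$. Then
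$$\sum_{j\le n}\Psi_j\widetilde\Psi_j\phi=q(\Phi_n)\phi\longrightarrow\phi\quad\text{in }Z(\Omega).\tag{19}$$
Both $\Psi_j$ and $\widetilde\Psi_j$ are even Schwartz functions of $\ell_jH^{1/2}$. For $j\ge1$ these functions do not depend on $j$, and they vanish at zero to orders at least two and four, respectively. For $j=0$ we use that the spectrum of $H$ is bounded away from zero. Hence, for all $j$ and $0\le k\le4$,
$$\|(\ell_jH^{1/2})^k\Psi_jv\|+\|\widetilde\Psi_jv\|+\|(\ell_jH^{1/2})^{-1}\widetilde\Psi_jv\|+\|(\ell_j^2H)^{-1}\widetilde\Psi_jv\|\lesssim\|\Theta_jv\|.\tag{20}$$

The next lemma shows that the commutators with transport are square summable over all scales.

**Lemma 3.5.** *For $v\in L^2(\Omega)$ and $k=0,1,2$,*
$$N_j\big((\ell_jH^{1/2})^k\Psi_jv\big)+N_j([\Lambda,\Psi_j]v)+\|[\Lambda,\widetilde\Psi_j]v\|\lesssim\|\Theta_jv\|.$$
*The commutators are defined on $H_0^1(\Omega)$ and extended by continuity.*

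*Proof.* The first term is bounded by (16) and (20). For the others, take $v\in H_0^1(\Omega)$ and drop the index $j$. By skew-symmetry of $\Lambda$, for $w\in L^2(\Omega)$,
$$([\Lambda,M]v,w)=(\Lambda Mv,w)+(v,\Lambda Mw)=\ell^2c(Mv,Mw).\tag{21}$$
Since $\ell\|\nabla Mw\|\le\|w\|$, (10) gives $\|[\Lambda,M]v\|\lesssim\|\Theta v\|$.

The operators $e^{isM}$ are unitary on $L^2$ and on $H_0^1$, and they commute with $\Theta$. From
$$[\Lambda,e^{isM}]=i\int_0^se^{irM}[\Lambda,M]e^{i(s-r)M}\,dr$$
we obtain $\|[\Lambda,e^{isM}]v\|\lesssim|s|\,\|\Theta v\|$.

If $g$ is an even Schwartz function, then $m\mapsto g(\sqrt{1/m-1})$ is smooth on $[0,1]$. It therefore extends to some $G\in C_c^\infty(\mathbb R)$, and $g(\ell H^{1/2})=G(M)$. Fourier inversion of $G$ gives
$$\|[\Lambda,g(\ell H^{1/2})]v\|\le C_g\|\Theta v\|.\tag{22}$$
This bounds $[\Lambda,\widetilde\Psi]v$.

Finally, write $\Psi=M\Xi$ with $\Xi=(1+\ell^2H)\Psi$. Then
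$$[\Lambda,\Psi]v=M[\Lambda,\Xi]v+F,\qquad F=[\Lambda,M]\Xi v .$$
The first summand is bounded in $N_j$ by (16) and (22). By (21) and (10), $F\in H_0^1(\Omega)$ solves
$$F-\ell^2\Delta F=\ell^2\nabla\sigma\cdot\nabla\Psi v-\ell^2\nabla\cdot\big(S\nabla\Psi v+(\Psi v)\nabla\sigma\big).$$
So (16) gives $N_j(F)\lesssim N_j(\Psi v)\lesssim\|\Theta v\|$. ∎

We can now identify the dual norm.

**Lemma 3.6.** *Let $\tau$ be enclosed. There is $\theta_0>0$, independent of $\varepsilon$ and $\lambda$, such that for $\theta\le\theta_0$ and all $R\in Z(\Omega)'$,*
$$\eta_\tau(R)\simeq\|R\|_\tau .$$
*Moreover, let $e$ represent $R$. Any partial sum of (13) is at most $C\|e\|_O^2$, where $O\subset Q$ is the union of the tubes $\{|x-X_ta|\le2\ell_j\}$ of its particles.*

*Proof.* *Step 1: a formula for the indicators.* For $v\in L^2(\Omega)$ set
$$C_jv=b\cdot\nabla\Psi_jv-\Psi_j\nabla\cdot(bv)=[\Lambda,\Psi_j]v-\sigma\Psi_jv-\Psi_j(\sigma v),$$
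$$G_jv=(\varepsilon H+\lambda-\mu_j)\Psi_jv-C_jv .$$
Since $\varepsilon H+\lambda-\mu_j=\varepsilon\ell_j^{-2}(\ell_j^2H-1)-1$, Lemma 3.5 gives
$$N_j(G_jv)\lesssim\mu_j\big(\|\Theta_jv\|+\|\Theta_j(\sigma v)\|\big).\tag{23}$$
Differentiating the kernel gives $(v,D_t\psi_{j,a})=(C_jv)(X_ta)$. Hence
$$(v,\psi_{j,a})=(\Psi_jv)(X_ta),\qquad(v,A\psi_{j,a}-\mu_j\psi_{j,a})=(G_jv)(X_ta).\tag{24}$$
Inserting $R=(e,A\,\cdot)_Q$ into (12), we find $z_{j,a}(t)=z_j(t,a)$, where for every $a\in\Omega$
$$z_j(t,a)=(\Psi_je(t))(X_ta)+\int_0^t\exp(-\mu_j(t-s))\,(G_je(s))(X_sa)\,ds.\tag{25}$$

*Step 2: efficiency.* Apply $N_j$ to (25). Young's convolution inequality, Lemma 3.5, (17), (18) and (23) give
$$\sum_j\int_0^TN_j(z_j(t))^2\,dt\lesssim\|e\|_Q^2 .$$
Put $z_*^2=\sum_j\|z_j\|_Q^2$. By (17),
$$z_*\lesssim\|e\|_Q,\qquad|\eta_\tau(R)-z_*|\lesssim\theta\|e\|_Q.\tag{26}$$
Thus $\eta_\tau(R)\lesssim\|e\|_Q$. By (12), $z_{j,a}$ depends only on the values of $e$ in its tube. Applying the bound to $e\mathbf 1_O$ proves the local assertion.

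*Step 3: reliability.* Let $A\phi=e$ and $\phi_j=\widetilde\Psi_j\phi$. The definition of $C_j$ and integration by parts in space give
$$R(\Psi_j\phi_j)=\big(\Psi_je,(\mu_j-D_t-2\sigma)\phi_j\big)_Q+(G_je,\phi_j)_Q .$$
Substitute $x=X_ta$, and put $\varphi_a(t)=\phi_j(t,X_ta)\det DX_t(a)$. Then $\varphi_a(T)=0$ and
$$\varphi_a'=\big((D_t+2\sigma)\phi_j\big)(t,X_ta)\det DX_t(a).$$
Integration by parts in time and (25) yield
$$R(\Psi_j\phi_j)=\int_\Omega\int_0^Tz_j\,(\mu_j\varphi_a-\varphi_a')\,dt\,da\lesssim\|z_j\|_Q\,\|(\mu_j-D_t-2\sigma)\phi_j\|_Q .$$
Next,
$$(D_t+2\sigma)\phi_j=\widetilde\Psi_j(D_t+\sigma)\phi+[\Lambda,\widetilde\Psi_j]\phi+\sigma\phi_j .$$
So (18), (20) and Lemmas 3.5 and 3.2 imply
$$\sum_j\|(\mu_j-D_t-2\sigma)\phi_j\|_Q^2\lesssim(1+\lambda)^2\|\phi\|_Q^2+\varepsilon^2\|H\phi\|_Q^2+\|D_t\phi\|_Q^2\lesssim\|e\|_Q^2.\tag{27}$$
By (19), $\|e\|_Q^2=\sum_jR(\Psi_j\phi_j)\lesssim z_*\|e\|_Q$. With (26), this gives $\|e\|_Q\le C\eta_\tau(R)+C\theta\|e\|_Q$. The last term is absorbed for $\theta\le1/(2C)$. ∎

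### 3.3 Inflow and outflow sides

Let $\tau=(\Omega,b,\lambda)$ satisfy (G), with $b$ in place of $\beta$. We remove the open sides one at a time.

Choose coordinates in which a given open side is $\{0\}\times[0,l]$, with $\Omega$ locally on its right. For small $r>0$, the collar $(0,2r)\times(0,l)$ lies in $\Omega$, its horizontal edges lie in the adjacent sides, and $|b_1|\ge v_0>0$ on it. Also,
$$\Omega'=\Omega\cup\big((-r,0]\times(0,l)\big)$$
is a Lipschitz polygon. Put $b'=b$ on $\Omega$. On the added rectangle, write $b^{(k)}(x)=b(-kx_1,x_2)$ and define
$$\tilde b=\big(3b_1^{(1)}-2b_1^{(2)},\ -3b_2^{(1)}+4b_2^{(2)}\big),\qquad b'=\tilde b-(x_1/r)^2\big(\tilde b_1(-r,x_2),\,0\big).$$
There,
$$\nabla\cdot b'=-3(\nabla\cdot b)^{(1)}+4(\nabla\cdot b)^{(2)}-2x_1r^{-2}\tilde b_1(-r,x_2).$$
So $b'$ and its divergence are Lipschitz on $\Omega'$. The new side is a wall, and for small $r$ the two prolonged sides keep their type. Hence $(\Omega',b')$ satisfies (G) with one open side fewer. It does not depend on $\varepsilon$ or $\lambda$.

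Suppose first that the side is an inflow side, so $b_1\ge v_0$. Extend $b_1(0,\cdot)$ by constants and mollify it at scale $\varepsilon$. This gives $v=v(x_2)\ge v_0$ with
$$|v-b_1(0,\cdot)|\lesssim\varepsilon,\qquad|v'|\lesssim1,\qquad|v''|\lesssim\varepsilon^{-1}.$$
Let $\chi(x_1)$ be smooth, equal to one on $[0,r/4]$ and zero beyond $r/2$. Put $\vartheta=\chi\exp(-vx_1/\varepsilon)$ on the collar and $\vartheta=0$ elsewhere. For $\psi$ defined on $\Omega'$, let $\bar\psi(x)=\psi(-x_1,x_2)$ and
$$\mathcal E\psi=\psi|_\Omega-\vartheta\bar\psi .$$
The two traces cancel on the side, so $\mathcal E$ maps $Z(\Omega')$ into $Z(\Omega)$.

**Lemma 3.7.** *For an inflow side and $\tau'=(\Omega',b',\lambda)$, every $R\in Z(\Omega)'$ satisfies $\|R\|_\tau\simeq\|R\circ\mathcal E\|_{\tau'}$.*

*Proof.* Write $A'=A_{\tau'}$ and $b^*(x)=(-b_1',b_2')(-x_1,x_2)$. The product rule gives $A\mathcal E\psi=\mathcal EA'\psi+\mathcal K\psi$, where
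$$\mathcal K\psi=\big(\vartheta(b-b^*)+2\varepsilon\nabla\vartheta\big)\cdot\nabla\bar\psi+(b\cdot\nabla\vartheta+\varepsilon\Delta\vartheta)\bar\psi .$$
With $\vartheta_0=\exp(-vx_1/\varepsilon)$ we have
$$b-b^*=(2v,0)+O(x_1+\varepsilon),\qquad2\varepsilon\nabla\vartheta_0=-2(v,v'x_1)\vartheta_0,$$
$$b\cdot\nabla\vartheta_0+\varepsilon\Delta\vartheta_0=\Big(\frac{v(v-b_1)-b_2v'x_1+(v'x_1)^2}\varepsilon-v''x_1\Big)\vartheta_0 .$$
Since $x_1\vartheta_0\lesssim\varepsilon$, the two coefficients of $\mathcal K$ are $O(\varepsilon)$ and $O(1)$. The terms with derivatives of $\chi$ obey the same bounds. Thus, at each time,
$$\|\mathcal K\psi\|\lesssim\|\psi\|_{\Omega'}+\varepsilon\|\nabla\psi\|_{\Omega'}.\tag{28}$$
By (9), $\|A\mathcal E\psi\|_Q\lesssim\|A'\psi\|_{Q'}$, where $Q'=(0,T)\times\Omega'$. This proves $\|R\circ\mathcal E\|_{\tau'}\lesssim\|R\|_\tau$.

Conversely, let $F^0$ be the extension of $F\in L^2(Q)$ by zero, so that $\mathcal EF^0=F$. By (8) and (28), for a large fixed $\gamma$, the map $F\mapsto\mathcal K(A')^{-1}F^0$ has norm at most $1/2$ with respect to $\|e^{\gamma t}\cdot\|_Q$. Given $\phi\in Z(\Omega)$, we can therefore solve
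$$F+\mathcal K(A')^{-1}F^0=A\phi,\qquad\|F\|_Q\lesssim\|A\phi\|_Q .$$
The function $\psi=(A')^{-1}F^0$ satisfies $A\mathcal E\psi=A\phi$, so $\mathcal E\psi=\phi$. Hence $R(\phi)\lesssim\|R\circ\mathcal E\|_{\tau'}\|A\phi\|_Q$. ∎

Now suppose that the side is an outflow side, so $b_1\le-v_0$. Let $d=\min(x_1,r)$ on the collar and $d=r$ elsewhere in $\Omega$. Put $r_i=2^{-i}r$, and let $I\ge1$ be minimal with $r_I\le\varepsilon$. Then $r_I\simeq\varepsilon$.

Choose smooth functions $\chi_0,\dots,\chi_I$ of $d$ with $\sum\chi_i^2=1$ and $|\nabla^k\chi_i|\lesssim r_i^{-k}$ for $k\le2$. We take $\chi_i$ supported in $\{r_i/4\le d\le r_i\}$ for $i<I$, and $\chi_I$ supported in $\{d\le r_I\}$. Define $R_i(\psi)=R(\chi_i\psi)$ and
$$\tau_i=(\Omega',b',\lambda+r_i^{-1})\quad(i<I),\qquad\tau_I=(\Omega,0,\lambda+r_I^{-1}).$$

**Lemma 3.8.** *For an outflow side, every $R\in Z(\Omega)'$ satisfies $\|R\|_\tau^2\simeq\sum_{i=0}^I\|R_i\|_{\tau_i}^2$.*

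*Proof.* Write $A_i=A_{\tau_i}$ and $O_i=(0,T)\times\operatorname{supp}\chi_i$. For $i<I$, multiplication by $\chi_i$ maps each of $Z(\Omega)$ and $Z(\Omega')$ into the other. Since $\varepsilon\lesssim r_i$,
$$|A(\chi_i\psi)-\chi_iA_i\psi|+|A_i(\chi_i\psi)-\chi_iA\psi|\lesssim r_i^{-1}\big(|\psi|+\varepsilon|\nabla\psi|\big)\mathbf 1_{O_i}.\tag{29}$$
For $i=I$, the term $b\cdot\nabla\psi$ is covered because $\varepsilon/r_I\ge1$.

By (29) and (9) for $\tau_i$, the norm of $A(\chi_i\psi)$ is bounded by a constant times that of $A_i\psi$. This function is supported in $O_i$. If $e$ represents $R$, it follows that $\|R_i\|_{\tau_i}\lesssim\|e\|_{O_i}$. The sets $O_i$ have bounded overlap, so $\sum_i\|R_i\|_{\tau_i}^2\lesssim\|R\|_\tau^2$.

For the converse, let $\phi\in Z(\Omega)$ and $\varrho=(d+2\varepsilon/v_0)^{-1}$. On $\{d<r\}$,
$$b\cdot\nabla\varrho\ge v_0\varrho^2,\qquad\varepsilon|\nabla\varrho|^2/\varrho\le\tfrac12v_0\varrho^2,$$
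and elsewhere $\nabla\varrho=0$. Testing $A\phi$ with $\varrho\phi$ and using Young's inequality gives
$$\tfrac{v_0}4\|\varrho\phi\mathbf 1_{\{d<r\}}\|_Q^2+\tfrac\varepsilon2\|\varrho^{1/2}\nabla\phi\|_Q^2\le\|A\phi-\sigma\phi\|_Q\|\varrho\phi\|_Q .$$
We have $\varrho\le1/r$ on $\{d=r\}$ and $\varepsilon\varrho\lesssim1$ everywhere. With (9), we conclude that
$$\|\varrho\phi\|_Q+\varepsilon\|\varrho\nabla\phi\|_Q\lesssim\|A\phi\|_Q .$$
As $\varrho\simeq r_i^{-1}$ on $O_i$, (29) yields $\sum_i\|A_i(\chi_i\phi)\|_Q^2\lesssim\|A\phi\|_Q^2$. Now apply Cauchy-Schwarz to $R(\phi)=\sum_iR_i(\chi_i\phi)$. ∎

We extend (13) to all triples satisfying (G) by recursion on the number of open sides, taken in a fixed order:
$$\eta_\tau(R)=\eta_{\tau'}(R\circ\mathcal E)\quad\text{(inflow)},\qquad\eta_\tau(R)^2=\sum_i\eta_{\tau_i}(R_i)^2\quad\text{(outflow)}.\tag{30}$$
By the product rule, both operations preserve the form (14). If there are $n$ outflow sides, the recursion ends in $O((1+|\log\varepsilon|)^n)$ enclosed triples, each evaluated by (15).

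For general $\beta$, let $\hat\eta(R)$ be defined by (12)-(13) with particles at rest, $X_ta=a$, and with $\mu_j=1+\ell_j^{-1}+\varepsilon\ell_j^{-2}$.

Combining Lemmas 3.1 and 3.6-3.8 gives the main result.

**Theorem 3.9.** *Assume (i)-(iii). Let $(y,u,p)$ solve (2)-(3), and let $(Y_h,U_h,P_h)$ be the solution of (4) or any other square integrable approximation. There is $\theta_0>0$, depending only on $\Omega,\beta,T,\kappa$, such that the following holds for $\theta\le\theta_0$.*

*(a) If (G) holds, then*
$$E\simeq\eta_u+\eta_{\tau_+}(R_y)+\eta_{\tau_-}(R_p).$$

*(b) Without (G),*
$$\eta_u+\hat\eta(R_y)+\hat\eta(R_p)\lesssim E\lesssim\eta_u+\varepsilon^{-1/2}\big(\hat\eta(R_y)+\hat\eta(R_p)\big).$$

*The hidden constants depend only on $\Omega,\beta,T,\kappa,\alpha$ and $\|B\|$.*

*Proof.* (a) The depth of the recursion (30) is at most the number of open sides. The polygons and fields that occur form a finite list independent of $\varepsilon$. The constants of Lemmas 3.6-3.8 are independent of $\lambda$. Induction therefore gives $\eta_{\tau_\pm}(R)\simeq\|R\|_{\tau_\pm}$, and Lemma 3.1 applies.

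(b) The operator $\hat A=-\partial_t+\varepsilon H+H^{1/2}$ is an isomorphism from $Z(\Omega)$ onto $L^2(Q)$. Testing with $(\varepsilon H+H^{1/2})\phi$ gives
$$\|\partial_t\phi\|_Q+\varepsilon\|H\phi\|_Q+\|\nabla\phi\|_Q\lesssim\|\hat A\phi\|_Q.\tag{31}$$
By (31) and (9),
$$\|A_{\tau_\pm}\phi\|_Q\lesssim\|\hat A\phi\|_Q\lesssim\varepsilon^{-1/2}\|A_{\tau_\pm}\phi\|_Q.\tag{32}$$
The proof of the equivalence in Lemma 3.6 applies to $\hat A$, with $b=0$, $\lambda=0$ and the modified $\mu_j$. There are two changes. First, $G_j$ gains the term $(H^{1/2}-\ell_j^{-1})\Psi_j$, which satisfies (23) by Lemma 3.5. Second, the middle expression of (27) gains $\|H^{1/2}\phi\|_Q^2$ by (20), and (31) replaces Lemma 3.2. Hence $\hat\eta(R)\simeq\sup_\phi R(\phi)/\|\hat A\phi\|_Q$. Now use (32) and Lemma 3.1. ∎

**Remark 3.10.** The estimator of [22] is not uniformly reliable, even under (G). Take $\beta=0$, $u_a=u_b=0$, $u_d=y_d=y_0=0$, and a time-independent $f\ne0$ orthogonal to $V_h$. The discrete solution vanishes, and that estimator is at most $h^2\|f\|_Q$. As $\varepsilon\to0$, however, $y\to tf$ in $L^2(Q)$. The ratio of error to estimator is then asymptotically at least $T/(\sqrt3h^2)$, and $h$ is arbitrary.

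## 4 Moreau-Yosida regularization

Following [22], we may drop the control constraint and minimize
$$J(y,u)+\frac1{2\delta}\Big(\|\max\{0,u-u_b\}\|_{Q_U}^2+\|\min\{0,u-u_a\}\|_{Q_U}^2\Big),\qquad\delta>0,\tag{33}$$
subject to (2). Define
$$\Pi_\delta s=\frac{\alpha\delta s+\Pi s}{1+\alpha\delta},\qquad\eta_u^M=\|U_h-\Pi_\delta(u_d-B^*P_h/\alpha)\|_{Q_U}.$$

**Theorem 4.1.** *Assume (i)-(iii), and let $(y,u,p)$ be the optimal state, control and adjoint of (33). With $\eta_u^M$ in place of $\eta_u$, Theorem 3.9(a) holds under (G), and Theorem 3.9(b) holds in general. The constants and $\theta_0$ are independent of $\delta$.*

*Proof.* The state and adjoint equations are unchanged. With $s=u_d-B^*p/\alpha$, the remaining optimality condition is
$$\alpha(u-s)+\delta^{-1}(u-\Pi u)=0.$$
Its unique pointwise solution is $u=\Pi_\delta s$. The function $\Pi_\delta$ is a convex combination of the identity and $\Pi$, so it is nondecreasing and 1-Lipschitz. Lemma 3.1 therefore holds uniformly in $\delta$. The remaining lemmas do not involve $\delta$. ∎

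One can also apply Theorem 3.9 itself to a discrete solution of (33). It then measures the distance to the constrained optimum, including the regularization error.

## 5 Numerical implementation

We now truncate (13) for an enclosed triple and a residual of the form (14). This covers every term of the recursion (30). Characteristics and integrals are assumed to be evaluated exactly.

Cover $\overline\Omega$ by finitely many open discs $D$ with radii $\rho_D\le\ell_1$. Assume that the concentric discs $D^*$ of radius $3\rho_D$ overlap at most $n_0$ times. A particle $(j,a)$ is *inactive* at time $t$ if $X_ta\in D$ for some disc with $\ell_j\le\rho_D$.

At inactive times, replace $(W,\psi)$ and the right-hand side of (15) by zero. If the particle is inactive at $t=0$, replace its initial value by zero as well. Call the resulting estimator $\eta_\tau^{\rm fin}(R)$. It is a finite sum.

Since the flow is bi-Lipschitz, a disc contains $O(\theta^{-2})$ particles of each level with $\ell_j>\rho_D$. The number of particles active at any one time is therefore
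$$O\Big(\theta^{-2}\sum_D(1+|\log\rho_D|)\Big).$$

Let $\mathbb P_D$ be the affine functions vanishing on $\partial\Omega\cap D^*$. For each disc choose any $q_1,q_2\in L^2(0,T;\mathbb P_D)$, $q_3\in\mathbb P_D$ and $\mathbf c\in L^2(0,T)^2$. Put $\mu_D=1+\lambda+\varepsilon\rho_D^{-2}$, $Q_D=(0,T)\times(D^*\cap\Omega)$ and
$$\zeta^2=\sum_D\Big(\|W-q_1\|_{Q_D}^2+\frac{\|g-\nabla\cdot(bq_1)-q_2\|_{Q_D}^2}{\mu_D^2}+\frac{\|\mathbf g-\mathbf c\|_{Q_D}^2}{\varepsilon\mu_D}+\frac{\|w_0-q_3\|_{D^*\cap\Omega}^2}{\mu_D}\Big).$$

**Proposition 5.1.** *We have $|\eta_\tau(R)-\eta_\tau^{\rm fin}(R)|\lesssim\zeta$, uniformly in $\varepsilon$ and $\lambda$. For fixed $R,\varepsilon,\lambda,n_0$ and suitable $q_i,\mathbf c$, the remainder $\zeta$ tends to zero as $\max\rho_D\to0$.*

*Proof.* Write $\psi=\psi_{j,a}$. Let $\iota$ be the indicator of the inactive times, and let $s$ be the right-hand side of (15). The full and truncated indicators differ in $L^2(0,T)$ by at most
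$$\|\iota\,(W,\psi)\|_{(0,T)}+\mu_j^{-1}\|\iota s\|_{(0,T)}+\mu_j^{-1/2}\iota(0)|(w_0,\psi(0))|.\tag{34}$$

Suppose $X_ta\in D$ and $\ell_j\le\rho_D$. Then $j\ge1$ and $\psi$ is supported in $D^*$. Every $\tilde q\in\mathbb P_D$ satisfies $(\tilde q,K_j(x',\cdot))=0$ for all $x'\in D$. In the interior this follows from radial symmetry, and near one side from odd reflection. If two sides are met, then $\tilde q=0$. Differentiating in $x'$ gives $(\tilde q,\partial_t\psi)=0$. Integration by parts gives $(\tilde q,\Delta\psi)=0$ and $(\mathbf c,\nabla\psi)=0$.

Consequently, $W$ and $w_0$ may be replaced by $W-q_1$ and $w_0-q_3$ in the first and last terms of (34). For the middle term,
$$s=(g-\nabla\cdot(bq_1)-q_2,\psi)+(\mathbf g-\mathbf c,\nabla\psi)+(W-q_1,\mu_j\psi-A\psi).$$

At each fixed time, Lemma 3.5, (17), (18), (23) and (24) give
$$\sum_{j,a}(\theta\ell_j)^2\Big((v,\psi)^2+\mu_j^{-2}(v,\mu_j\psi-A\psi)^2+\ell_j^2(\mathbf v,\nabla\psi)^2\Big)\lesssim\|v\|^2+\|\mathbf v\|^2 .$$
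For the last term we have written $\nabla\cdot\mathbf v=H^{1/2}\tilde v$ with $\|\tilde v\|\le\|\mathbf v\|$. Apply this inequality, for each $D$, to the above differences restricted to $D^*$. Use $\mu_j\ge\mu_D$ and $\mu_j^2\ell_j^2\ge\varepsilon\mu_D$. Integration in time and summation over $D$ prove the bound.

For the limit, take the spatial means of $W,g,w_0,\mathbf g$ on $D^*$ if $D^*\subset\Omega$, and take zero otherwise. Add the mean of $q_1\nabla\cdot b$ to $q_2$; its remaining part is $O(\rho_D)|q_1|$. Convergence follows from the bounded overlap and the density of compactly supported smooth functions in $L^2$. ∎

Under (G), let $\eta^{\rm fin}$ be the estimator of Theorem 3.9(a) with every series truncated. Let $\zeta_{\rm tot}^2$ be the sum of the squared remainders. Then, uniformly in $\varepsilon$,
$$E\lesssim\eta^{\rm fin}+\zeta_{\rm tot},\qquad\eta^{\rm fin}\lesssim E+\zeta_{\rm tot}.$$
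Hence $E\simeq\eta^{\rm fin}$ once $\zeta_{\rm tot}\le c_0\eta^{\rm fin}$, for a small $c_0$ independent of $\varepsilon$. If $E>0$, refining the covers reaches this condition after finitely many steps.

If $\beta\cdot\mathbf n=0$ on $\partial\Omega$, then $\mathbf g=0$ and all weights in $\zeta$ are at most one. The remainder then consists of local approximation errors of the data and of the computed solution. In general we prove no a priori bound on the radii required. At unresolved layers they may have to be smaller than the mesh size.

## 6 Conclusions

Accumulating the residuals along characteristics, with a relaxation rate for each scale, gives an estimator equivalent to the $L^2(0,T;L^2)$ error of the control problem. Under (G), the equivalence is uniform in the diffusion, the discretization and the Moreau-Yosida parameter, also on nonconvex polygons. A finite version satisfies the same bounds up to a computable remainder. For grazing boundary points and for oblique corners of open sides, our upper bound retains the factor $\varepsilon^{-1/2}$. Removing this factor and testing the estimator numerically remain to be done.

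## References

[1] A. Allendes, E. Otárola, and R. Rankin. A posteriori error estimators for stabilized finite element approximations of an optimal control problem. arXiv:1605.03927.

[2] E. Burman. Robust error estimates in weak norms for advection dominated transport problems with rough data. arXiv:1303.1964.

[3] A. Cangiani, E. H. Georgoulis, and S. Metcalfe. An a posteriori error estimator for discontinuous Galerkin methods for non-stationary convection-diffusion problems. arXiv:1211.3632.

[4] M. A. Celia, T. F. Russell, I. Herrera, and R. E. Ewing. An Eulerian-Lagrangian localized adjoint method for the advection-diffusion equation. *Adv. Water Resour.*, 13:187–206, 1990.

[5] J. Cheeger, M. Gromov, and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 17:15–53, 1982.

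[6] J. Cheeger and M. Taylor. On the diffraction of waves by conical singularities. I. *Comm. Pure Appl. Math.*, 35:275–331, 1982.

[7] A. Cohen, W. Dahmen, and G. Welper. Adaptivity and variational stabilization for convection-diffusion equations. *ESAIM Math. Model. Numer. Anal.*, 46:1247–1273, 2012.

[8] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 98:511–547, 1989.

[9] K. Eriksson and C. Johnson. Adaptive streamline diffusion finite element methods for stationary convection-diffusion problems. *Math. Comp.*, 60:167–188, 1993.

[10] A. Ern, M. Vohralík, and M. Zakerzadeh. Guaranteed and robust $L_2$-norm a posteriori error estimates for 1D linear advection problems. arXiv:1904.10435.

[11] M. Frazier and B. Jawerth. A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.*, 93:34–170, 1990.

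[12] H. Fu and H. Rui. Adaptive characteristic finite element approximation of convection-diffusion optimal control problems. *Numer. Methods Partial Differential Equations*, 29:979–998, 2013.

[13] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170.

[14] J. Giesselmann, K. Kwon, and S. Krumscheid. A posteriori error analysis of Runge-Kutta discontinuous Galerkin schemes with SIAC post-processing for nonlinear convection-diffusion systems. arXiv:2604.01200.

[15] P. Houston and E. Süli. Adaptive Lagrange-Galerkin methods for unsteady convection-diffusion problems. *Math. Comp.*, 70:77–106, 2001.

[16] D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.*, 130:161–219, 1995.

[17] K. Kohls, A. Rösch, and K. G. Siebert. A posteriori error analysis of optimal control problems with control constraints. *SIAM J. Control Optim.*, 52:1832–1861, 2014.

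[18] W. Liu and N. Yan. A posteriori error estimates for optimal control problems governed by parabolic equations. *Numer. Math.*, 93:497–521, 2003.

[19] G. Sangalli. Robust a-posteriori estimator for advection-diffusion-reaction problems. *Math. Comp.*, 77:41–70, 2008.

[20] T. Sun, L. Ge, and W. Liu. Equivalent a posteriori error estimates for a constrained optimal control problem governed by parabolic equations. *Int. J. Numer. Anal. Model.*, 10:1–23, 2013.

[21] R. Verfürth. Robust a posteriori error estimates for nonstationary convection-diffusion equations. *SIAM J. Numer. Anal.*, 43:1783–1802, 2005.

[22] H. Yücel, M. Stoll, and P. Benner. Adaptive discontinuous Galerkin approximation of optimal control problems governed by transient convection-diffusion equations. *Electron. Trans. Numer. Anal.*, 48:407–434, 2018. Numbering refers to the Max Planck Institute Magdeburg preprint of July 2015.

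[23] Z. Zhou and H. Fu. A posteriori error estimates for continuous interior penalty Galerkin approximation of transient convection diffusion optimal control problems. *Bound. Value Probl.*, 2014.
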